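\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{Sharp Bounds on Mean Cycle Time\\ in Fork-Join Queueing Networks\\
with Dependent Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\normo}[1]{\left\|#1\right\|_{\scriptscriptstyle\oplus}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\D}{{\mathbb D}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\maketitle

\begin{abstract}
Acyclic fork-join networks with finite buffers are considered in which the
service time vectors of successive customers are i.i.d.\ with finite means,
while the service times of one customer at different nodes may be arbitrarily
dependent. If a directed path has at most $m$ nodes with random service, the
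mean cycle time is shown to be at most $m/(1-e^{-m})$ times its value under
independence. It is also at most that of the independent network with all
deviations from the mean multiplied by $2m$. For the $(\max,+)$ Lyapunov
exponent of i.i.d.\ matrices with a fixed graph and dependent integrable
entries, the corresponding constants are $e/(e-1)$, for nonnegative entries,
and $2$. All four constants are best possible. For tandem lines, grids and
butterflies with equal buffers and any common service time distribution, the
largest mean cycle time over all forms of dependence is determined up to a
factor independent of the size, the buffers and the distribution.
\\

\textit{Key-Words:} max-plus algebra, fork-join queueing networks, blocking,
mean cycle time, Lyapunov exponent, dependent service times.
\end{abstract}

\section{Introduction}
The service times of one customer at different nodes of a queueing network are
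often dependent, since a long message or a difficult job tends to be slow
everywhere. Usually only the distribution at each node is known. It is then
natural to ask how large the mean cycle time can be, and how far one can trust
a model with independent service times.

For acyclic fork-join networks with infinite buffers, Krivulin \cite{Kriv98}
placed the mean cycle time between the largest expected service time and the
expected largest service time of a customer. He pointed out that these bounds
allow any dependence between nodes, and examined its effect numerically. With
infinite buffers the lower bound is in fact exact \cite{Bacc92a}, so that
dependence plays no part in the limit.

Finite buffers change the picture. Kelly \cite{Kell82} studied a tandem line in
which a customer has the same service time at every node. He described how the
throughput declines with the length of the line, and how fast the buffers must
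grow to prevent this (see also \cite{Zied93}). With independent light-tailed
service times, by contrast, the throughput stays bounded away from zero
\cite{Mart02}. The independent case has since been developed for general
topologies \cite{Zeng18a,Zeng18b}, and the exact tail condition for linear
growth in the underlying lattice model is now known \cite{Basl26}. General
upper bounds are available from large deviations \cite{Bacc92b,Glas95}, but
they require exponential moments.

In this paper, different customers are assumed independent and identically
distributed (i.i.d.) with finite mean service times, and the dependence between
nodes is left arbitrary. We first compare the network with its independent
version. The comparison holds for every acyclic topology and all buffer
capacities, and its constants, which depend only on the number of random nodes
on a directed path, are best possible (Theorem~\ref{T-NET}). Its counterpart
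for products of i.i.d.\ matrices in the $(\max,+)$-algebra has absolute
constants (Theorem~\ref{T-MAT}). We then remove the dependence on the length of
paths at the cost of one extreme value term (Theorem~\ref{T-FREE}).

For a class of networks which includes lines, grids and butterflies, with equal
buffers and a common service time distribution, we obtain matching lower and
upper bounds on the worst mean cycle time (Theorem~\ref{T-WORST}). For long
lines with exponentially decaying service time tails, Kelly's model turns out
to be asymptotically the worst of all (Theorem~\ref{T-LINE}).

The closest earlier results concern a single maximum. Its largest expectation
under given marginals was found in \cite{Lai76}, and for the longest path of a
project network in \cite{Meil79}. The factor $e/(e-1)$ between the dependent
and independent cases is known for the maximum \cite{Down90}, and more
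generally for monotone submodular functions \cite{Agra12}. The completion time
of a network is not submodular in the service times, and a bound that loses a
factor in each cycle is useless in the limit. Our approach rests on two
inequalities which leave arbitrary additive constants inside the maximum
unchanged. They can therefore be applied in every cycle with no accumulation of
loss. The first is proved by a Poisson construction of the kind used in
contention resolution \cite{Brug22}, and the second by means of a reversible
Markov chain.

\section{Algebraic Definitions and Notation}\label{S-ALG}
We use the $(\max,+)$-algebra \cite{Bacc92c} on
${\mathbb R}\cup\{\varepsilon\}$, where $\varepsilon=-\infty$,
$x\oplus y=\max(x,y)$ and $x\otimes y=x+y$. The product and the norm of
matrices are given by
$$
(X\otimes Y)_{ij}=\bigoplus_{l}x_{il}\otimes y_{lj},
\qquad
\normo{X}=\bigoplus_{i,j}x_{ij},
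$$
and the same norm is used for vectors. All other arithmetic symbols have their
ordinary meaning, and $x^{+}=\max(x,0)$.

The graph of a square matrix has an arc for each finite entry. If
$X_{1},\ldots,X_{k}$ have a common graph, then
\begin{equation}\label{E-WALK}
\normo{X_{k}\otimes\cdots\otimes X_{1}}
=\max_{i_{0},\ldots,i_{k}}\sum_{l=1}^{k}(X_{l})_{i_{l}i_{l-1}},
\end{equation}
where it suffices to consider walks in the graph. Each sum takes exactly one
entry from each factor.

We need a more general form of this expression. For a finite set $I$, a vector
$z\in{\mathbb R}^{I}$ and a subset $S\subseteq I$, put
$z(S)=\sum_{v\in S}z_{v}$. By a \emph{polynomial of degree at most $m$ in each
argument} we mean a function of $z_{1},\ldots,z_{k}\in{\mathbb R}^{I}$ of the
form
\begin{equation}\label{E-POLY}
W(z_{1},\ldots,z_{k})
=\max_{\pi\in\Pi}\Bigl(a_{\pi}+\sum_{l=1}^{k}z_{l}(S_{l\pi})\Bigr),
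\end{equation}
where $\Pi$ is a finite nonempty set, the $a_{\pi}$ are real, and the sets
$S_{l\pi}\subseteq I$ have at most $m$ elements. With all arguments but one
fixed, $W$ takes the form
\begin{equation}\label{E-ONE}
P(z)=\max_{S\in\mathcal{S}}\,(a_{S}+z(S)),
\end{equation}
where $\mathcal{S}$ is a nonempty family of sets with at most $m$ elements, and
the $a_{S}$ are real.

\section{Probabilistic Inequalities}\label{S-PRO}
The \emph{independent version} $\widetilde{\xi}$ of a random vector $\xi$ has
independent components with the same marginal distributions as those of $\xi$.
We write $\D$ for the variance, and put
$$
\kappa_{m}=\frac{m}{1-e^{-m}},\qquad m=1,2,\ldots
$$
In particular, $\kappa_{1}=e/(e-1)<2$. We begin with a known estimate for
extreme values (cf.\ \cite{Lai76,Down90}).

\begin{lemma}\label{L-EXT}
Let $\zeta_{1},\ldots,\zeta_{N}$ be independent, nonnegative and integrable,
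and let $H(t)=\sum_{j}\Prob(\zeta_{j}>t)$. Then
\begin{gather*}
\min(1,H(t))\le\kappa_{1}\Prob\Bigl(\max_{j}\zeta_{j}>t\Bigr),\\
\inf_{q>0}\Bigl(q+\sum_{j}\E(\zeta_{j}-q)^{+}\Bigr)
\le\kappa_{1}\E\max_{j}\zeta_{j}.
\end{gather*}
\end{lemma}
\begin{proof}
The probability is at least $1-e^{-H(t)}\ge(1-e^{-1})\min(1,H(t))$. For
$q=\inf\{t\ge0:H(t)\le1\}$, the integral of $\min(1,H)$ over $(0,\infty)$
equals $q+\sum_{j}\E(\zeta_{j}-q)^{+}$. This gives the second inequality, by
continuity if $q=0$.
\end{proof}

\subsection{Comparison with Independent Variables}

\begin{lemma}\label{L-POS}
Let $P$ be given by (\ref{E-ONE}), with $|S|\le m$ for all $S\in\mathcal{S}$.
For any nonnegative integrable random vector $\xi$, it holds
$$
\E P(\xi)\le\E P(\kappa_{m}\widetilde{\xi}).
$$
\end{lemma}
\begin{proof}
Let $S^{*}$ be a set at which the maximum in $P(\xi)$ is attained. List its
elements, and extend the list to length $m$ with blanks. Let $J$ be a uniformly
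chosen member of the list. Put $Y=\xi_{J}$, with $Y=0$ if $J$ is a blank. Then,
for $v\in I$ and $t\ge0$,
$$
\E Y=\frac{1}{m}\E\xi(S^{*}),
\qquad
\Prob(J=v,\;Y>t)\le\frac{1}{m}\Prob(\xi_{v}>t).
$$

Take a Poisson process $T_{1}<T_{2}<\cdots$ of rate $m$ on $(0,\infty)$, and
mark its points with independent copies $(S_{j},J_{j},Y_{j})$ of $(S^{*},J,Y)$.
Define
$$
\zeta_{v}=\max\{Y_{j}:\;T_{j}\le1,\;J_{j}=v\},
$$
with $\zeta_{v}=0$ if there is no such point. The points with different values
of $J_{j}$ form independent Poisson processes, so the $\zeta_{v}$ are
independent. Moreover,
$$
\Prob(\zeta_{v}>t)\le m\Prob(J=v,\;Y>t)\le\Prob(\xi_{v}>t).
$$

The function $P$ is nondecreasing, and
$\zeta(S_{1})\ge Y_{1}\one\{T_{1}\le1\}$. Since the marks are independent of
$T_{1}$, we get
$$
\E P(\kappa_{m}\widetilde{\xi})
\ge\E P(\kappa_{m}\zeta)
\ge\E a_{S_{1}}+\kappa_{m}(1-e^{-m})\E Y
=\E a_{S^{*}}+\E\xi(S^{*}).
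$$
The right side equals $\E P(\xi)$.
\end{proof}

Lemma~\ref{L-POS} scales the means along with the fluctuations. To keep the
means fixed, we construct a random set with a prescribed distribution which is
positively correlated with each of a family of independent indicators.

\begin{lemma}\label{L-COU}
Let $\nu$ be a probability distribution on subsets of $I$, and let $d\ge1$ be
such that $|S\sd S'|\le d$ for all $S,S'$ in its support. Put
$p_{v}=\nu\{S:v\in S\}$. There exist, on one probability space, a random set
$S$ with distribution $\nu$ and mutually independent Bernoulli variables
$Z_{v}$ with means $p_{v}$, such that
$$
\operatorname{Cov}(\one\{v\in S\},Z_{v})\ge\frac{p_{v}(1-p_{v})}{d}
\qquad\mbox{for all }v\in I.
$$
\end{lemma}
\begin{proof}
Elements with $p_{v}\in\{0,1\}$ may be discarded. Consider the following
continuous-time Markov chain on pairs $(S,Z)$, with $S$ in the support of
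$\nu$. Each element $v$ is updated at rate $1$. At an update, $Z_{v}$ is
replaced by a fresh Bernoulli variable with mean $p_{v}$. If
$\one\{v\in S\}$ agrees with the new value, then $S$ is retained. Otherwise $S$
is redrawn from $\nu$ conditioned on agreement.

The component $Z$ is itself a Markov chain, whose unique stationary
distribution is the required product distribution. An update at $v$ takes $S$
to a different set $S'$ with probability $\nu(S')\one\{v\in S\sd S'\}$,
whatever the current value of $Z$. Thus $S$ is also a Markov chain. It is
irreducible, and reversible with respect to $\nu$. Let $(S,Z)$ have any
stationary distribution of the joint chain. Then both marginals are as
required.

In the space $L^{2}(\nu)$, define the symmetric operators
$$
(L_{v}\phi)(S)=\sum_{S':\,v\in S\sd S'}\nu(S')(\phi(S)-\phi(S')).
$$
If $S'$ and $S''$ are independent with distribution $\nu$, then
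\begin{equation}\label{E-DIR}
\langle\phi,L_{v}\phi\rangle
=\frac{1}{2}\E\bigl[\one\{v\in S'\sd S''\}(\phi(S')-\phi(S''))^{2}\bigr]\ge0.
\end{equation}
Fix $w\in I$, and put
$$
\chi(S)=\one\{w\in S\}-p_{w},\qquad\psi(S)=\E[Z_{w}-p_{w}\mid S].
$$
The covariance to be estimated is $\langle\chi,\psi\rangle$.

By stationarity, the expectation of $(Z_{w}-p_{w})\phi(S)$ has zero rate of
change for every $\phi$. Updates at $v\ne w$ contribute
$-\langle\psi,L_{v}\phi\rangle$ to this rate. After an update at $w$, the set
$S$ still has distribution $\nu$, and $Z_{w}=\one\{w\in S\}$. These updates
therefore contribute $\langle\chi,\phi\rangle-\langle\psi,\phi\rangle$. It
follows that
$$
B\psi=\chi,\qquad\mbox{where}\quad B=\mathrm{Id}+\sum_{v\ne w}L_{v}.
$$

The operator $B$ is positive definite. We have
$\langle\chi,\chi\rangle=\frac{1}{2}\Prob(w\in S'\sd S'')$, and so
(\ref{E-DIR}) yields
$$
\langle\chi,B\chi\rangle
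=\frac{1}{2}\E\bigl[|S'\sd S''|\,\one\{w\in S'\sd S''\}\bigr]
\le d\,\langle\chi,\chi\rangle.
$$
By the Cauchy--Schwarz inequality,
\[
\langle\chi,\psi\rangle=\langle\chi,B^{-1}\chi\rangle
\ge\frac{\langle\chi,\chi\rangle^{2}}{\langle\chi,B\chi\rangle}
\ge\frac{p_{w}(1-p_{w})}{d}.
\qedhere
\]
\end{proof}

\begin{lemma}\label{L-CEN}
Let $P$ be given by (\ref{E-ONE}), and let $d\ge1$ be such that
$|S\sd S'|\le d$ for all $S,S'\in\mathcal{S}$. For any integrable random vector
$\xi$ with zero mean, it holds
$$
\E P(\xi)\le\E P(d\,\widetilde{\xi}).
$$
\end{lemma}
\begin{proof}
Let $S^{*}$ attain the maximum in $P(\xi)$, and apply Lemma~\ref{L-COU} to its
distribution to obtain $(S,Z)$. Let $Q_{v}$ be a nonincreasing function on
$(0,1)$ which transforms the uniform distribution into that of $\xi_{v}$. Put
$\beta_{v}=\int_{0}^{p_{v}}Q_{v}(t)\,dt$. This is the largest possible integral
of $\xi_{v}$ over an event of probability $p_{v}$, and so
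$$
\beta_{v}\ge0,\qquad\E[\xi_{v}\one\{v\in S^{*}\}]\le\beta_{v}.
$$

Given $(S,Z)$, draw variables $U_{v}$ independently, uniformly on $(0,p_{v})$
if $Z_{v}=1$, and on $(p_{v},1)$ if $Z_{v}=0$. Unconditionally, the $U_{v}$ are
independent and uniform on $(0,1)$. We may thus take
$\widetilde{\xi}_{v}=Q_{v}(U_{v})$. For $0<p_{v}<1$, we have
$$
\E[\widetilde{\xi}_{v}\mid S,Z]=\beta_{v}\frac{Z_{v}-p_{v}}{p_{v}(1-p_{v})},
$$
and hence
$$
d\,\E[\widetilde{\xi}_{v}\one\{v\in S\}]\ge\beta_{v}
\ge\E[\xi_{v}\one\{v\in S^{*}\}].
$$
For $p_{v}\in\{0,1\}$, all three terms vanish. Summing over $v$ and using
$\E a_{S}=\E a_{S^{*}}$, we get
$\E P(d\,\widetilde{\xi})\ge\E[a_{S}+d\,\widetilde{\xi}(S)]\ge\E P(\xi)$.
\end{proof}

\begin{lemma}\label{L-TEN}
Let $W$ be a polynomial (\ref{E-POLY}) of degree at most $m\ge1$ in each
argument. Let $\xi_{1},\ldots,\xi_{k}$ be independent integrable random
vectors, and take their independent versions to be mutually independent.
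\begin{enumerate}
\item If the vectors are nonnegative, then
$$
\E W(\xi_{1},\ldots,\xi_{k})
\le\E W(\kappa_{m}\widetilde{\xi}_{1},\ldots,\kappa_{m}\widetilde{\xi}_{k}).
$$
\item If the vectors have zero mean, then
$$
\E W(\xi_{1},\ldots,\xi_{k})
\le\E W(2m\widetilde{\xi}_{1},\ldots,2m\widetilde{\xi}_{k}).
$$
\end{enumerate}
\end{lemma}
\begin{proof}
Take all $2k$ vectors independent, and replace the arguments one at a time.
Conditionally on the other arguments, $W$ has the form (\ref{E-ONE}). By
Lemma~\ref{L-POS}, or by Lemma~\ref{L-CEN} with $d=2m$, no replacement
decreases the expectation.
\end{proof}

\subsection{Products of Random Matrices}
Let $A$ be a random square matrix whose graph is nonrandom and has a circuit,
and whose finite entries are integrable. For i.i.d.\ copies $A(1),A(2),\ldots$
of $A$, the Lyapunov exponent
$$
\lambda(A)=\lim_{k\to\infty}\frac{1}{k}\E\normo{A(k)\otimes\cdots\otimes A(1)}
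$$
exists by subadditivity. Let $\widetilde{A}$ be the independent version of $A$.
For $c\ge0$, let $A^{(c)}$ be the matrix with the same graph and with finite
entries $\E a_{ij}+c(\widetilde{a}_{ij}-\E a_{ij})$.

\begin{theorem}\label{T-MAT}
For any such matrix, it holds
$$
\lambda(A)\le\lambda(A^{(2)}).
$$
If the finite entries are nonnegative, then also
$$
\lambda(A)\le\frac{e}{e-1}\,\lambda(\widetilde{A}).
$$
Neither $2$ nor $e/(e-1)$ can be replaced by a smaller absolute constant.
\end{theorem}
\begin{proof}
Both inequalities follow from (\ref{E-WALK}) and Lemma~\ref{L-TEN} with $m=1$.
For the first one, the means of the entries are included in the constants
$a_{\pi}$.

Consider the matrix indexed by $0,1,\ldots,N$ whose only finite entries are
$a_{i0}=\xi_{i}$ and $a_{0i}=0$, $i=1,\ldots,N$. Every walk visits $0$ at
alternate steps, so that $\lambda(A)=\frac{1}{2}\E\max_{i}\xi_{i}$. Let
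$\xi_{i}=\one\{J=i\}$ with $J$ uniform on $\{1,\ldots,N\}$. Then
$\lambda(A)=1/2$, while $2\lambda(\widetilde{A})=1-(1-1/N)^{N}\to1-e^{-1}$.
For $N=2$, we have $2\lambda(A^{(c)})=1/2+c/4$, which is less than $1$ when
$c<2$.
\end{proof}

\section{Fork-Join Networks with Finite Buffers}\label{S-NET}
Let $G$ be a directed acyclic graph on $n$ nodes, each with a single
first-come, first-served server. An edge $(i,j)$ carries an initially empty
buffer of capacity $b_{ij}\in\{1,2,\ldots,\infty\}$. We assume that at least
one capacity is finite.

A free server starts a service when each of its incoming buffers holds a
customer and each of its outgoing buffers has a free place. On completion, one
customer is removed from every incoming buffer and one is added to every
outgoing buffer. This is the usual model of blocking before service
\cite{Zeng18b}. If $\tau_{ik}$ is the $k$th service time at node $i$, the
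departure epochs satisfy
\begin{equation}\label{E-DYN}
x_{i}(k)=\tau_{ik}\otimes\Bigl(x_{i}(k-1)
\oplus\bigoplus_{(j,i)\in G}x_{j}(k)
\oplus\bigoplus_{(i,j)\in G,\;b_{ij}<\infty}x_{j}(k-b_{ij})\Bigr),
\end{equation}
with $x_{i}(k)=0$ for $k\le0$. We refer to the index $k$ as a cycle. For
purposes of comparison, we also use (\ref{E-DYN}) with real $\tau_{ik}$ of
either sign.

Associate with (\ref{E-DYN}) a graph which has three kinds of arcs. Each node
has a \emph{loop} of lag $1$. Each edge $(i,j)$ of $G$ gives a \emph{forward}
arc from $i$ to $j$ of lag $0$ and, if $b_{ij}<\infty$, a \emph{backward} arc
from $j$ to $i$ of lag $b_{ij}$. A \emph{route} to cycle $k$ is a sequence
$$
(i_{0},k_{0}),(i_{1},k_{1}),\ldots,(i_{N},k_{N}),
\qquad k_{0}\le0<k_{1},\quad k_{N}=k,
$$
in which every step follows an arc and increases the second coordinate by its
lag. The pairs other than $(i_{0},k_{0})$ are the \emph{points} of the route,
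and the sum of $\tau_{il}$ over the points $(i,l)$ is its \emph{weight}.
Iteration of (\ref{E-DYN}) shows that $\normo{x(k)}$ is the largest weight of a
route to cycle $k$.

A point reached by a forward arc is called a \emph{forward point}, and any
other point is an \emph{entry point}. The points of a route in one cycle lie on
a directed path of $G$, and only the first of them is an entry point.

Define the \emph{effective capacity} $b$ as the minimum, over elementary
circuits which contain a forward arc, of the total lag divided by the number of
forward arcs. Circuits of length two show that $b\le b_{ij}$ for all edges. The
graph $G$ is \emph{graded} if its nodes can be assigned integer levels which
increase by exactly one along every edge. In this case every circuit has
equally many forward and backward arcs, so $b$ is simply the smallest capacity.

\begin{lemma}\label{L-CNT}
Let a route to cycle $k$ use $\ell$ loops, $f$ forward arcs and $g$ backward
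arcs, and put $u=\max(f,g)$. Then
$$
\ell+bu\le k+C_{0},
$$
where $C_{0}$ depends only on $G$ and the capacities.
\end{lemma}
\begin{proof}
The total lag of the route is at most $k+r$, where $r$ is the largest finite
capacity. The total lag of its backward arcs is at least $bg$. It is also at
least $b(f-n)$, since the walk with its loops removed splits into elementary
circuits and a path with fewer than $n$ arcs. Thus $C_{0}=r+bn$ will do.
\end{proof}

The letters $\ell,f,g,u$ keep this meaning in what follows.

\section{Stochastic Networks}\label{S-STO}
Suppose that the vectors $\tau_{k}=(\tau_{1k},\ldots,\tau_{nk})$,
$k=1,2,\ldots$, are i.i.d., nonnegative and integrable. No assumption is made
about the dependence between the components of one vector. Put
$\mu_{i}=\E\tau_{i1}$ and $\mu=\max_{i}\mu_{i}$.

With the last $r$ vectors $x(k)$ taken as the state, (\ref{E-DYN}) becomes a
first-order $(\max,+)$-linear equation with i.i.d.\ matrices. Because of the
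loops, the norm of this state differs from $\normo{x(k)}$ by at most the sum of
$|\tau_{il}|$ over the last $r$ cycles. Kingman's subadditive ergodic theorem
\cite{King73} therefore shows that the mean cycle time
$$
\gamma=\lim_{k\to\infty}\frac{1}{k}\normo{x(k)}
=\lim_{k\to\infty}\frac{1}{k}\E\normo{x(k)}
$$
exists with probability one. The argument does not use the sign of the
$\tau_{ik}$. Routes which consist of loops give $\gamma\ge\mu$.

We denote by $\widetilde{\gamma}$ the mean cycle time with the independent
versions $\widetilde{\tau}_{k}$ in place of $\tau_{k}$. For $c\ge0$, we denote
by $\gamma^{(c)}$ the mean cycle time with
$$
\tau^{(c)}_{ik}=\mu_{i}+c(\widetilde{\tau}_{ik}-\mu_{i}).
$$

\subsection{Comparison with the Independent Network}

\begin{theorem}\label{T-NET}
Suppose that every directed path in $G$ has at most $m\ge1$ nodes with
nonconstant service times. Then
\begin{equation}\label{I-NET}
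\gamma\le\frac{m}{1-e^{-m}}\,\widetilde{\gamma},
\qquad
\gamma\le\gamma^{(2m)}.
\end{equation}
For every $m$, the constants $m/(1-e^{-m})$ and $2m$ are the smallest for which
these inequalities hold in all such networks.
\end{theorem}
\begin{proof}
For a route $\pi$, let $S_{l\pi}$ be the set of nodes with nonconstant service
times which it visits in cycle $l$. Let $a_{\pi}\ge0$ be the weight of its
other points. Then $\normo{x(k)}$ is a polynomial (\ref{E-POLY}) of degree at
most $m$ in each of $\tau_{1},\ldots,\tau_{k}$. The first part of
Lemma~\ref{L-TEN}, together with $a_{\pi}\le\kappa_{m}a_{\pi}$, gives the first
inequality after division by $k$. For the second, include all the means in
$a_{\pi}$ and apply the second part of the lemma.

To prove optimality, take $N$ parallel branches of $m$ nodes each between a
source and a sink with zero service times. Add an edge of capacity $1$ from the
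source to the sink, and choose the other capacities arbitrarily. A customer now
enters only when its predecessor has left. For nonnegative service times, the
mean cycle time is therefore the expected maximum of the total service times of
the branches.

Let all nodes on one uniformly chosen branch have service time $1$, and the
others $0$. Then $\gamma=1$. In the independent version, the branch totals are
independent binomial variables with parameters $m$ and $1/N$. Their maximum is
positive with probability $1-(1-1/N)^{mN}$, and exceeds $1$ with probability at
most $m^{2}/N$. Hence $\widetilde{\gamma}\to1-e^{-m}$ as $N\to\infty$.

Now let $0\le c<t<2m$, $N=2$ and $H=2m+3$. Let $\eta$ be a Bernoulli variable
with mean $\alpha$. Give every node on the first branch the service time
$H-\eta$, and every node on the second the time $H-t/m+\eta$. Both $\tau$ and
$\tau^{(c)}$ are nonnegative. Writing the maximum of the two totals as the
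first total plus the positive part of the difference, we get
\begin{align*}
\gamma&=m(H-\alpha)+\alpha(2m-t),\\
\gamma^{(c)}&=m(H-\alpha)+\E\bigl(2m\alpha-t+c(X-2m\alpha)\bigr)^{+},
\end{align*}
where $X$ is binomial with parameters $2m$ and $\alpha$. For small $\alpha$,
the positive part vanishes unless $X\ge2$, so that its expectation is
$O(\alpha^{2})$. Thus $\gamma^{(c)}<\gamma$ for small $\alpha$.
\end{proof}

The growth of the constants with $m$ comes from customers that are slow at many
successive nodes. The next result isolates their contribution.

\begin{theorem}\label{T-FREE}
In any network with effective capacity $b$, it holds
\begin{equation}\label{I-FR1}
\gamma\le\frac{e}{e-1}\biggl(\widetilde{\gamma}
+\frac{1}{b}\,\E\bigoplus_{l=1}^{\lceil b\rceil}
\normo{\widetilde{\tau}_{l}}\biggr).
\end{equation}
If $b\ge2$ and $0<\delta<1$, then with $c=2/(1-\delta)$ and
$q=(\delta(b-2)-1)\mu$,
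\begin{equation}\label{I-FR2}
\gamma-\mu\le(1-\delta)(\gamma^{(c)}-\mu)+\sum_{i=1}^{n}\E(\tau_{i1}-q)^{+}.
\end{equation}
\end{theorem}
\begin{proof}
For any real $q$, the weight of a route to cycle $k$ is at most
\begin{equation}\label{E-SPL}
\sum_{\rm entry}\tau_{il}+qf+\sum_{l=1}^{k}\sum_{i=1}^{n}(\tau_{il}-q)^{+},
\end{equation}
where the first sum is over the entry points. This sum contains at most one
variable from each cycle. Lemma~\ref{L-TEN} with $m=1$ bounds its expected
maximum over routes by $\kappa_{1}$ times the expected largest weight in the
independent network. Since $f\le(k+C_{0})/b$, we have for $q>0$
$$
\gamma\le\kappa_{1}\widetilde{\gamma}
+\frac{1}{b}\Bigl(q+\lceil b\rceil\sum_{i=1}^{n}\E(\tau_{i1}-q)^{+}\Bigr).
$$
Lemma~\ref{L-EXT} now gives (\ref{I-FR1}).

For (\ref{I-FR2}), apply the second part of Lemma~\ref{L-TEN} with $m=1$ to the
maximum of the first two terms of (\ref{E-SPL}). This replaces $\tau_{il}$ at
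the entry points by $2\widetilde{\tau}_{il}-\mu_{i}$. Observe that
$$
-\mu\le2\widetilde{\tau}_{il}-\mu_{i}
=(1-\delta)\tau^{(c)}_{il}+\delta\mu_{i}.
$$
Adding the forward points to the sum, and using $q+\mu=\delta(b-2)\mu$, we get
\begin{align*}
\sum_{\rm entry}(2\widetilde{\tau}_{il}-\mu_{i})+qf
&\le\sum_{\rm all}(2\widetilde{\tau}_{il}-\mu_{i})+(q+\mu)f\\
&\le(1-\delta)\sum_{\rm all}\tau^{(c)}_{il}+\delta\mu(\ell+g+(b-1)f).
\end{align*}
By Lemma~\ref{L-CNT}, the last term is at most $\delta\mu(k+C_{0})$. It remains
to take the expected maximum over routes, divide by $k$, and pass to the limit.
\end{proof}

\subsection{The Worst Form of Dependence}
From now on, all nodes have the same service time distribution $F$, with mean
$0<\mu<\infty$. Let $\gamma^{*}$ be the supremum of $\gamma$ over all joint
distributions of $\tau_{1}$ with marginals $F$. For a variable $\tau$ with
distribution $F$ and for $x>0$, put
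$$
R(x)=\E(\tau-x)^{+},
\qquad
V(x)=\E\min\Bigl(\frac{(\tau-\mu)^{2}}{x},\;|\tau-\mu|\Bigr).
$$
Let $M(N)$ denote the expected maximum of $N$ independent copies of $\tau$.

\begin{lemma}\label{L-UPP}
Suppose that every node has at most $\Delta$ neighbours in $G$, and that the
effective capacity is $b\ge1$. Put $C=18\log_{2}(32(\Delta+1))$. Then, for
every $q>0$,
$$
\gamma^{*}\le\mu+nR(q)+\frac{C\,\D[\min(\tau,q)]}{q}
+\frac{(Cq-(b-1)\mu)^{+}}{b}.
$$
\end{lemma}
\begin{proof}
Put $\eta_{il}=\min(\tau_{il},q)-\E\min(\tau,q)$ and $v=\D[\min(\tau,q)]$, so
that $|\eta_{il}|\le q$ and $v\le q^{2}$. The weight of a route to cycle $k$ is
at most
\begin{equation}\label{E-TRU}
\mu(\ell+g)+qf+\sum_{\rm entry}\eta_{il}
+\sum_{l=1}^{k}\sum_{i=1}^{n}(\tau_{il}-q)^{+}.
\end{equation}
We claim that, as $k\to\infty$,
\begin{equation}\label{E-CLA}
\E\max_{\rm routes}\Bigl(\sum_{\rm entry}\eta_{il}-(C-1)qu\Bigr)
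\le\frac{Cv}{q}\,k+O(1).
\end{equation}
The lemma follows from (\ref{E-TRU}) and (\ref{E-CLA}), because
Lemma~\ref{L-CNT} gives $\ell+g\le k+C_{0}-(b-1)u$ and
$f\le u\le(k+C_{0})/b$.

The claim is trivial if $v=0$. Otherwise, divide the cycles into
$B=\lceil k/L\rceil$ blocks of length $L=\lfloor q^{2}/v\rfloor\ge q^{2}/(2v)$.
Split the points of a route into \emph{stays}, that is, maximal runs at one
node within one block. The number $t$ of stays satisfies $t\le2u+B$. The cycles
of the entry points of a stay form an interval, possibly empty. These intervals
are disjoint and follow one another in order.

Scan each interval from the left, and cut off a \emph{piece} whenever the sum
of $\eta_{il}$ since the last cut reaches $8q$. Each piece has sum at most
$9q$, and the remainder of the interval has sum less than $8q$. If there are
$y$ pieces in all, then
\begin{equation}\label{E-PIE}
\sum_{\rm entry}\eta_{il}\le9q(y+t).
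\end{equation}

The \emph{pattern} of the route lists the node, the block and the number of
pieces for each stay. Successive nodes are equal or adjacent, and the block
numbers do not decrease. For given $t$ and $y$, the number of possible patterns
is thus at most
$$
n(\Delta+1)^{t}\cdot2^{B+t}\cdot2^{y+t}.
$$

Fix a pattern. It prescribes a node and a block for each of the $y$ pieces. Put
$T_{0}=0$. Let $T_{j}$ be the least right endpoint of an interval which lies
after $T_{j-1}$ in the $j$th prescribed block, and has sum at least $8q$ at the
$j$th prescribed node. Put $T_{j}=\infty$ if there is no such interval. The
$T_{j}$ are stopping times, and $T_{y}<\infty$ if some route has the given
pattern.

The cycles after a finite $T_{j-1}$ are independent of the past. For $T_{j}$ to
be finite, a partial sum of the at most $L$ remaining variables in the block
must reach $4q$ in absolute value. By Kolmogorov's inequality, this has
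conditional probability at most $Lv/(16q^{2})\le1/16$. The pattern therefore
occurs with probability at most $16^{-y}$.

Let $a=\log_{2}(8(\Delta+1))$, so that $C=18(a+2)$, and let $Y$ be the maximum
of $y-at$ over all routes. Summation over patterns gives
$$
\E2^{Y}\le n2^{B}\sum_{t\ge1}2^{-t}\sum_{y\ge0}4^{-y}\le2n\,2^{B},
$$
and hence $\E Y\le B+\log_{2}(2n)$. By (\ref{E-PIE}), every route satisfies
$$
\sum_{\rm entry}\eta_{il}-18(a+1)qu\le9q(Y+(a+1)B).
$$
The expectation of the right side is at most
$9q(a+2)k/L+O(1)\le Cvk/q+O(1)$. Since $18(a+1)\le C-1$, this proves
(\ref{E-CLA}).
\end{proof}

We use two joint distributions for the lower bounds. The first is the
independent one.

\begin{lemma}\label{L-TWO}
If some edge has finite capacity $b$, then
$\widetilde{\gamma}-\mu\ge V(b\mu)/28$.
\end{lemma}
\begin{proof}
Let the edge be $(1,2)$, and let the service times be independent. Put
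$x=b\mu$ and $V=V(x)$. We may assume $V>0$.

We build a route in rounds, the first of which starts at $(1,1)$. For a round
starting at $(1,k_{0})$, let
$$
X_{j}=\sum_{l=k_{0}+1}^{k_{0}+j}(\tau_{2l}-\tau_{1l}),
\qquad T=\min\{j:\;|X_{j}|\ge2x\}.
$$
This random walk is symmetric and nondegenerate, so $\E T<\infty$. By Wald's
identity, $\max_{j\le T}|X_{j}|$ is integrable.

If $X_{T}<0$, the route follows loops to $(1,k_{0}+T+b)$. If $X_{T}>0$, it
moves forward to node $2$, follows loops to $(2,k_{0}+T)$, and moves backward
to $(1,k_{0}+T+b)$. Compared with staying at node $1$, it then gains at least
$X_{T}$ minus the sum of $b-1$ later service times. The expected gain in a
round is therefore at least
$$
\E[(X_{T}-x)\one\{X_{T}>0\}]=\frac{1}{2}\E(|X_{T}|-x)\ge\frac{1}{4}\E|X_{T}|.
$$

Let $\Psi$ be the even, continuously differentiable function with $\Psi(0)=0$
whose second derivative equals $1/(3x)$ on $(-3x,3x)$ and vanishes outside.
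It is convex, and $0\le\Psi(t)\le|t|$. For $|t|<2x$, Taylor's formula gives
$$
\Psi(t+z)\ge\Psi(t)+\Psi'(t)z+\frac{1}{6}\min(z^{2}/x,|z|).
$$
Together with Jensen's inequality, this yields
$$
\E\Psi(t+\tau_{2l}-\tau_{1l})\ge\E\Psi(t+\tau-\mu)\ge\Psi(t)+V/6.
$$
Optional stopping now gives $\E T\le6\E|X_{T}|/V$. Since $V\le2\mu$, we also
have $b\le2x/V\le\E|X_{T}|/V$. The expected length of a round is thus at most
$7\E|X_{T}|/V$.

The rounds are i.i.d. By the strong law of large numbers, the route gains at
least $V/28$ per cycle over the rate $\mu$ of node $1$.
\end{proof}

The second distribution makes the service times equal along long paths, as in
Kelly's model \cite{Kell82}. For an integer $K\ge1$, call $G$ \emph{$K$-deep}
if there is $h\ge2$ with the following two properties:
\begin{enumerate}
\item $G$ contains node-disjoint directed paths of $h$ nodes each, which
together cover at least $n/K$ nodes;
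\item any two nodes are joined by a path of at most $Kh$ edges when
directions are ignored.
\end{enumerate}

\begin{lemma}\label{L-KEL}
If $G$ is $K$-deep and all capacities equal $b$, then
$$
\gamma^{*}\ge\frac{M(nb)}{3Kb},
\qquad
\gamma^{*}-\mu\ge\min\Bigl(\frac{\mu}{2},\;\frac{nR(12Kb\mu)}{12K}\Bigr).
$$
\end{lemma}
\begin{proof}
Let there be $s$ paths. In each cycle, give all nodes on a path the same
service time, independently for different paths and for the remaining nodes.
Put $D=Khb$. From any point $(i,l)$, a route can reach any point $(j,l')$ with
$l'\ge l+D$.

Fix a node $o$, and consider the portion of a route between $(o,k_{0})$ and
$(o,k_{0}+3D)$. By staying at $o$, it collects a sum $H$ of $3D$ service times.
Alternatively, let $Y$ be the largest service time on the $s$ paths in the
cycles $k_{0}+D+1,\ldots,k_{0}+2D$. The route can go to the corresponding path,
traverse it in the corresponding cycle, and return, collecting at least $hY$.
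Concatenation of such portions gives
$$
\gamma\ge\frac{1}{3D}\E\max(H,hY)=\mu+\frac{1}{3D}\E(hY-H)^{+}.
$$
The variable $Y$ is the maximum of $sD\ge nb$ independent copies of $\tau$,
which proves the first inequality.

Write these copies as $Q(U)$, with $Q$ nonincreasing and $U$ uniform, and
condition on the value and the position of the least $U$. This determines $Y$.
At most one term of $H$ is at that position, and every other term has
conditional mean at most $\mu$. With $x=6Kb\mu$, Jensen's inequality yields
$$
\E(hY-H)^{+}\ge\E((h-1)Y-3D\mu)^{+}\ge\frac{h}{2}\,\E(Y-x)^{+}.
$$
By Lemma~\ref{L-EXT},
$$
\E(Y-x)^{+}\ge\frac{1}{2}\int_{x}^{\infty}\min(1,nb\Prob(\tau>t))\,dt
\ge\frac{1}{2}\min(x,nbR(2x)).
$$
For the last step, integrate over $(x,2x)$ if $nb\Prob(\tau>2x)\ge1$, and over
$(2x,\infty)$ otherwise. Combining the three displays gives the second
inequality.
\end{proof}

These lemmas determine the worst case.

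\begin{theorem}\label{T-WORST}
Let $G$ be graded and $K$-deep, with at most $\Delta$ neighbours at each node,
and let all capacities equal $b$. Put $C=18\log_{2}(32(\Delta+1))$. For every
common service time distribution with mean $0<\mu<\infty$, it holds
\begin{equation}\label{I-ORD}
\frac{1}{6K}\Bigl(\mu+\frac{M(nb)}{b}\Bigr)
\le\gamma^{*}\le
2C\Bigl(\mu+\frac{M(nb)}{b}\Bigr).
\end{equation}
The excess of $\gamma^{*}$ over $\mu$ satisfies
\begin{equation}\label{I-LOW}
\gamma^{*}-\mu\ge\frac{V(b\mu)}{56}
+\min\Bigl(\frac{\mu}{4},\;\frac{nR(12Kb\mu)}{24K}\Bigr)
\end{equation}
and, if $b\ge C+1$,
\begin{equation}\label{I-UPP}
\gamma^{*}-\mu\le2C^{2}V(b\mu)+nR\Bigl(\frac{b\mu}{2C}\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
The lower bound in (\ref{I-ORD}) follows by averaging $\gamma^{*}\ge\mu$ with
the first inequality of Lemma~\ref{L-KEL}. Averaging the second inequality of
that lemma with Lemma~\ref{L-TWO} gives (\ref{I-LOW}).

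As $G$ is graded, its effective capacity is $b$. Since
$\D[\min(\tau,q)]\le q\mu$, Lemma~\ref{L-UPP} gives
$$
\gamma^{*}\le(C+1)\mu+\frac{C}{b}\,(q+nbR(q)).
$$
The upper bound in (\ref{I-ORD}) follows from Lemma~\ref{L-EXT}.

For $b\ge C+1$, take $q=(b-1)\mu/C$. The last term in Lemma~\ref{L-UPP} then
vanishes, and $\max(\mu,b\mu/(2C))\le q\le b\mu$. As $q\ge\mu$, we have
$|\min(\tau,q)-\mu|\le\min(|\tau-\mu|,q)$. Consequently,
$$
\frac{\D[\min(\tau,q)]}{q}\le V(q)\le\frac{b\mu}{q}\,V(b\mu)\le2CV(b\mu),
$$
which proves (\ref{I-UPP}).
\end{proof}

\section{Discussion and Examples}\label{S-DIS}
Theorem~\ref{T-WORST} covers the tandem line, with $K=1$ and $\Delta=2$, and
the butterfly network, with $K=2$ and $\Delta=4$. It also covers the grid
$\{1,\ldots,h\}^{d}$ whose edges increase one coordinate by $1$, with $K=d$ and
$\Delta=2d$. Under independence, the dimension of a grid governs which service
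time tails it can tolerate \cite{Zeng18b}. In the worst case, the dimension
affects only the constants.

Without a bound on the degrees, (\ref{I-FR1}) and Lemma~\ref{L-KEL} still give,
for graded $K$-deep networks with all capacities equal to $b$,
$$
\max\Bigl(\widetilde{\gamma},\;\frac{M(nb)}{3Kb}\Bigr)
\le\gamma^{*}\le
\frac{e}{e-1}\Bigl(\widetilde{\gamma}+\frac{M(nb)}{b}\Bigr).
$$
Thus, up to a factor depending only on $K$, the worst case in these networks is
either full independence or equality of the service times along paths.

The bounds (\ref{I-LOW}) and (\ref{I-UPP}) can be used to choose buffers. If
$0<\D[\tau]<\infty$, then $V(x)$ is of order $1/x$ for $x\ge\mu$. Substituting
$R$ then gives the order of the least capacity which ensures
$\gamma^{*}\le(1+\delta)\mu$, for all sufficiently small $\delta>0$. Three cases
are listed in Table~\ref{TB-BUF}. The implied constants and the admissible
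range of $\delta$ depend only on $F$, $K$ and $\Delta$.
\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{||l|c||}
\hline\hline
Service time distribution & Order of the least capacity \\
\hline
Bounded and nonconstant & $1/\delta$ \\
Exponential or Erlang & $1/\delta+\ln n$ \\
Pareto with index $\alpha>2$ & $1/\delta+(n/\delta)^{1/(\alpha-1)}$ \\
\hline\hline
\end{tabular}
\caption{Buffers required in the networks of Theorem~\ref{T-WORST}.}
\label{TB-BUF}
\end{center}
\end{table}

For the next two results, suppose that $G$ contains a directed path of $h$
nodes with capacities at most $b$, and that each customer has the same service
time at all these nodes. A route can wait at the first node for the slowest of
the next $L$ customers, traverse the path in that cycle, and return along the
backward arcs. This can be repeated every $L+hb$ cycles, and so
\begin{equation}\label{I-CHN}
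\gamma\ge\frac{hM(L)}{L+hb}\qquad\mbox{for all }L=1,2,\ldots
\end{equation}

For a long line with exponential, Erlang or other phase-type service times,
this leads to the exact asymptotic form of the worst case.

\begin{theorem}\label{T-LINE}
Let $F$ satisfy $t^{-1}\ln\Prob(\tau>t)\to-\rho$ as $t\to\infty$, where
$0<\rho<\infty$. For the tandem line with $n$ nodes and all capacities equal to
$b$, it holds
$$
\gamma^{*}=(1+o(1))\max\Bigl(\mu,\;\frac{\ln n}{\rho b}\Bigr)
\qquad\mbox{as }n\to\infty,
$$
uniformly in $b\ge1$. The same formula holds for the line in which each
customer has equal service times at all nodes.
\end{theorem}
\begin{proof}
Fix $0<\delta<1$. The tail condition gives $M(L)\ge(1-o(1))\rho^{-1}\ln L$.
For equal service times, (\ref{I-CHN}) with $h=n$ and $L=\lceil\delta n\rceil$
yields
$$
\gamma\ge\frac{(1-o(1))\ln n}{(1+\delta)\rho b},
$$
uniformly in $b$. We also have $\gamma\ge\mu$.

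Now let the dependence be arbitrary, and put $\mu'=(1+\delta)\mu$. Choose
$\theta>0$ with $\E e^{\theta(\tau-\mu')}\le1$, and then $s>0$ with
$4e^{-\theta s}/\theta\le\delta\mu$. Both depend only on $F$ and $\delta$. Let
$$
Y=\max_{\rm routes}\Bigl(\sum_{\rm entry}(\tau_{il}-\mu')-s(f+g)\Bigr).
$$
The service times at the entry points of a fixed route are independent. A route
to cycle $k$ has at most $2(k+C_{0})$ steps, and is determined by its last node
and the kinds of its steps. Therefore,
$$
\E e^{\theta Y}\le n\sum_{N\le2(k+C_{0})}(1+2e^{-\theta s})^{N},
$$
which implies $\limsup_{k}\E Y/k\le\delta\mu$.

For $q>0$, the first two terms of (\ref{E-SPL}) add up to at most
$Y+\mu'\ell+(\mu'+2s+q)u$. Lemma~\ref{L-CNT} now gives
$$
\gamma^{*}\le\delta\mu+nR(q)+\max\Bigl(\mu',\;\frac{\mu'+2s+q}{b}\Bigr).
$$
With $q=(1+\delta)\rho^{-1}\ln n$, we have $nR(q)\to0$. It remains to let
$n\to\infty$ and then $\delta\to0$.
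\end{proof}

For Erlang service times of order $j$ and mean $1$, as in the tandem example of
\cite{Kriv98}, we have $\rho=j$. A long line then retains asymptotically full
throughput under every form of dependence if and only if
$b\ge(1-o(1))(\ln n)/j$.

Finally, consider the scalability problem of \cite{Zeng18a,Zeng18b}, which asks
when the mean cycle time stays bounded over a family of networks. For arbitrary
acyclic topologies, the dependent case reduces to the independent one.

\begin{corollary}\label{C-SCA}
Consider a family of networks with uniformly bounded capacities and a common
service time distribution $F$ with mean $0<\mu<\infty$. Then $\gamma^{*}$ is
bounded over the family if and only if both of the following conditions hold:
\begin{enumerate}
\item $\widetilde{\gamma}$ is bounded over the family;
\item $F$ has bounded support, or the lengths of directed paths are bounded
over the family.
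\end{enumerate}
\end{corollary}
\begin{proof}
The first condition is necessary because $\widetilde{\gamma}\le\gamma^{*}$. If
the capacities are at most $b$, then (\ref{I-CHN}) with $L=h$ shows that a path
of $h$ nodes forces $\gamma^{*}\ge M(h)/(b+1)$. As $M(h)\to\infty$ when the
support is unbounded, the second condition is necessary too.

If the lengths of paths are bounded, sufficiency follows from
Theorem~\ref{T-NET}. If $\tau\le T$, let $\gamma_{1}$ be the mean cycle time
with all service times equal to $1$. Then $\gamma^{*}\le T\gamma_{1}$ by
monotonicity, and $\mu\gamma_{1}\le\widetilde{\gamma}$ by Jensen's inequality.
\end{proof}

The comparisons (\ref{I-NET})--(\ref{I-FR2}) hold for all acyclic topologies
and allow different distributions at different nodes. The explicit formula
(\ref{I-ORD}) has been proved only under the assumptions of
Theorem~\ref{T-WORST}. Finding a similar formula for general trees, or for
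unequal distributions, remains open.

\end{document}
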